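# A Dichotomy for the Projection Mappings of Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider regularizers that are sums of $m$ support functions, each acting on a bounded number of rescaled variables, and we determine when their projection (proximal) mapping is cheap. The answer depends on whether the chords of the underlying convex sets split into moves of two coordinates. For every fixed family of semialgebraic sets, either the mapping can be computed to high accuracy in $\tilde O(m^{3/2})$ operations, or general linear programming reduces to it in nearly linear time. A stronger form of the condition gives an $m^{1+o(1)}$ algorithm. For polytopes the two forms coincide, and they hold exactly when every edge direction has at most two nonzero coordinates. Sums of overlapping $\ell_p$ norms, ellipsoidal norms, submodular penalties and fused lasso terms are on the easy side. Isotropic total variation, second differences and nuclear norms of overlapping blocks are on the hard side.

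## 1 Introduction

Many estimators in statistics and signal processing minimize $f(x)+h(x)$, where $f$ is a smooth convex loss and $h$ is a non-smooth convex regularizer. Proximal gradient methods, whether deterministic or stochastic, access $h$ through the projection mapping
$$x^*=\arg\min\{h(x)+\tfrac12\|x-y\|^2:\ \underline x\le x\le\overline x\}.\tag{1}$$
A large box gives the unconstrained case.

Lin, Chen and Peña [19] started from the fact that (1) has no closed form for the overlapped group lasso and the fused lasso. They wrote $h(x)=\max_{v\in Q}v^TAx$ and avoided (1) by Nesterov's smoothing [21]. After $N$ iterations this adds an error of order $\|A\|/N$, with a constant that grows with the size of $Q$. Their work leaves a basic question open: for which $h$ of this form is (1) really expensive?

The known answers treat one penalty at a time. Tree-structured groups admit a direct algorithm [15]. The graph fused lasso [7] and overlapping $\ell_\infty$ norms [20] reduce to network flows, which take almost linear time [6, 8]. Minimizing a sum of submodular functions with small supports also reduces to flows [3]. With $n$ variables and $m$ terms of two variables each, the known bounds are $\tilde O(m+n^{3/2})$ for linear programs [16] and $\tilde O(m+n\sqrt m)$ for convex sums [25]. General interior-point methods need about the time of a matrix multiplication [18]. On the negative side, certain structured linear systems, including some from total variation, are as hard as all linear systems [17], and two-commodity flow is as hard as linear programming [11, 14]. We know of no general classification.

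In this paper we give one. Fix a finite family $\mathcal Q$ of nonempty compact convex subsets of $\mathbb R^k$, $k\ge2$, called *templates*. Write $\omega_Q(w)=\max_{v\in Q}v^Tw$. We study
$$h(x)=\sum_{g=1}^m\omega_{Q_g}(A_gx),\qquad Q_g\in\mathcal Q,\tag{2}$$
where each row of $A_g\in\mathbb R^{k\times n}$ has at most one nonzero entry, and $n\le km$. Thus $A_g$ selects, weights and signs variables, and the terms may overlap arbitrarily. In the problem $\mathrm{PROX}(\mathcal Q)$, the entries of $A_g,y,\underline x,\overline x$ are at most $U$ in absolute value, and we must find a point of the box within distance $\varepsilon$ of $x^*$.

Call a vector *two-sparse* if it has at most two nonzero coordinates. For a compact convex set $K\ni0$, let $K^{(2)}$ be the convex hull of its two-sparse points. For $q\in Q$, let $M_q=(Q-q)\cap(q-Q)$ be the centered Macbeath region.

**Definition.** A set $Q$ is *pairwise* if there is a constant $C\ge1$ such that $Q-q\subseteq C(Q-q)^{(2)}$ for all $q\in Q$. It is *weakly pairwise* if there is a constant $C\ge1$ such that $M_q\subseteq CM_q^{(2)}$ for all $q\in Q$.

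Our results are as follows.

| Templates | Complexity of $\mathrm{PROX}(\mathcal Q)$ |
|---|---|
| All pairwise | $m^{1+o(1)}\log^{O(1)}(U/\varepsilon)$ (Theorem 1) |
| All weakly pairwise | $\tilde O(m^{3/2})$ (Theorem 2) |
| Some semialgebraic template is not weakly pairwise | As hard as linear programming (Theorem 3) |

The last two rows cover every semialgebraic family. For rational polytopes, the first and last rows already do (Corollary 1). The separation is conditional, in that we know of no subquadratic algorithm for general sparse linear programs.

We call a quantity *polynomial* if it is at most $(mU/\varepsilon)^{O(1)}$, and $\tilde O$ hides powers of $\log(mU/\varepsilon)$. Constants may depend on $\mathcal Q$. The algorithms are randomized and succeed with high probability. We charge unit cost for arithmetic and for maximizing a linear function over a template cut by $O(1)$ halfspaces. In Theorem 2 we also charge unit cost for the derivatives of a self-concordant barrier in constant dimension, as in [8, 18].

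Section 2 presents the almost linear algorithm and Section 3 the interior-point algorithm. Section 4 proves hardness. Section 5 classifies common regularizers, and Section 6 concludes.

## 2 Pairwise Exchange Algorithm

Put $\mathbf Q=\prod_gQ_g$ and $A^Tq=\sum_gA_g^Tq_g$. We will reduce (1) to the following problem:
$$\text{given }c\in A^T\mathbf Q,\ \text{ find }q\in\mathbf Q\text{ with }\|A^Tq-c\|_1\le\delta.\tag{3}$$
Besides templates, the blocks $Q_g$ in (3) may be explicit subsets of $\mathbb R^2$. Such sets satisfy both definitions with $C=1$.

> **Algorithm 1: Pairwise Exchange Algorithm**
>
> **Input:** An instance of (3), the constant $C$ and a tolerance $\eta$.
>
> **Initialization:** Choose any $q\in\mathbf Q$.
>
> **Iterate:**
> 1. For each $g$, apply Lemma 2 to $Q_g-q_g$ to obtain two-sparse points $d_{g1},\dots,d_{gJ}$.
> 2. Let $B$ have the columns $A_g^Td_{gj}/J$, and let $b=(c-A^Tq)/(2CJ)$.
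> 3. By Lemma 5, minimize $\|Bt-b\|_1$ over $t\in[0,1]^{mJ}$ to additive error $\eta$.
> 4. Replace each $q_g$ by $q_g+\frac1J\sum_jt_{gj}d_{gj}$.
>
> **Output:** $q$.

**Remark 1.** Replacing the residual set by a network that approximates it follows Axiotis et al. [3], who did this for submodular functions. Our networks have gains. We remove the gains by iterative refinement inside multiplicative boxes, which draws on [1, 9] and on the scaling of M-matrices in [2, 10]. The doubling of rows in Lemma 5 is the device of [13].

**Theorem 1.** *If every template is pairwise, then $\mathrm{PROX}(\mathcal Q)$ can be solved in $m^{1+o(1)}\log^{O(1)}(U/\varepsilon)$ operations.*

We use two published results.

* **(F1)** A minimum-cost flow problem with $m$ arcs and integer data bounded by $W$ can be solved exactly in time $m^{1+o(1)}\log^2W$ [6]. Optimal node potentials are shortest-path distances in the residual graph, and can be found in time $m\log^{O(1)}(mW)$ [5].
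* **(F2)** Let $H$ have $m$ nonzero entries, nonpositive off-diagonal entries and a nonnegative inverse, with $\|H\|,\|H^{-1}\|\le W$. A linear system in $H$ can be solved to relative error $\eta$ in time $m\log^{O(1)}(mW/\eta)$ [2].

The proof needs five lemmas. The first two lead from (1) to two-sparse linear problems, and the other three solve those problems.

**Lemma 1.** *Problem (1) reduces to $\tilde O(1)$ instances of (3), each with $m+n$ blocks, polynomially bounded data and polynomial $1/\delta$.*

*Proof.* Define
$$\varrho_i(r)=\max_{\underline x_i\le s\le\overline x_i}\{rs-\tfrac12(s-y_i)^2\},\qquad\Theta(q)=\sum_i\varrho_i(-(A^Tq)_i).$$
Let $x(q)$ be the projection of $y-A^Tq$ onto the box. By the minimax theorem, $x^*=x(q^*)$ for a minimizer $q^*$ of $\Theta$ on $\mathbf Q$. Each $\varrho_i$ is convex, and its derivative is 1-Lipschitz and bounded by $U$. The optimality of $q^*$ therefore gives
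$$\tfrac12\|x(q)-x^*\|^2\le\Theta(q)-\Theta(q^*).$$

Take polynomial bounds $R\ge1+\max_{\mathbf Q}\|A^Tq\|_\infty$ and $T\ge1+\max_{i,|r|\le R}|\varrho_i(r)|$. Add the planar blocks
$$P_i=\{(r_i,\tau_i):|r_i|\le R,\ \varrho_i(r_i)\le\tau_i\le T\}.$$
The system $A^Tq+r=0$, $\sum_i\tau_i=\beta$ has the form (3), and it is feasible when $\Theta(q^*)\le\beta\le nT$. Any solution with residual at most $\delta$ has $\Theta(q)\le\beta+(U+1)\delta$.

Bisect on $\beta\in[-nT,nT]$. For each value, run the solver for its prescribed time and test the residual. A failure shows that $\beta<\Theta(q^*)$. This yields $q$ with $\Theta(q)-\Theta(q^*)\le\varepsilon^2/2$. ∎

**Lemma 2.** *Let $K\ni0$ be a compact convex subset of the ball of radius $W$ in $\mathbb R^k$. One can find $J=O(k^2\log(2+W/\eta))$ two-sparse points $d_j\in K$ such that every point of $K^{(2)}$ is within $2\eta$ of $2\operatorname{conv}\{0,d_1,\dots,d_J\}$.*

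*Proof.* It suffices to treat the section $P$ of $K$ by one coordinate plane. For each $s=\pm2^l\eta$ with $l\ge0$, take the endpoints of the segment $P\cap\{p_1=s\}$ if it is nonempty. Also take a highest and a lowest point of $P\cap\{|p_1|\le\eta\}$.

If $p\in P$ and $|p_1|\ge\eta$, then $\rho p$ lies on one of the segments for some $\rho\in(\frac12,1]$. If $|p_1|<\eta$, then $p$ is within $2\eta$ of the segment joining $0$ to the highest or the lowest point. ∎

Call a matrix *directed* if each column has at most one positive and at most one negative entry. In Lemmas 3–5, $B$ has at most $m$ rows and columns, $t$ ranges over the unit cube, and $W=1+\|b\|_1+\sum_{i,e}|B_{ie}|$. The symbol $\circ$ denotes the entrywise product. Define
$$\Phi(z)=\max_t\langle z,Bt-b\rangle=\sum_e\langle B_e,z\rangle_+-\langle b,z\rangle.$$

**Lemma 3.** *Let $B$ be directed, let $0<p\le\mathbf 1$, and let $X$ be a box with $p\in X\subseteq[p/2,2p]$. One call to (F1), on data of size $(mW/\eta)^{O(1)}$, gives $p^+\in X$ and $t$ such that*
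$$\Phi(p^+)-\Phi(p)\le\tfrac14\big(\langle z,Bt-b\rangle-\Phi(p)\big)+\eta\quad\text{for all }z\in X.\tag{4}$$

*Proof.* Write $z=p\circ(\mathbf 1+\xi)$. Then $\xi$ ranges over a box $\Delta\subseteq[-\frac12,1]^n$ that contains $0$. Let $t^0_e=1$ and $\sigma_e=-1$ if $\langle B_e,p\rangle>0$, and let $t^0_e=0$ and $\sigma_e=1$ otherwise. With $g=p\circ(Bt^0-b)$,
$$\Phi(z)-\Phi(p)=\langle g,\xi\rangle+\sum_e(\sigma_e\langle B_e,z\rangle)_+.$$
Since $B$ is directed and $\sigma_e\langle B_e,p\rangle\le0$, there are rows $i,j$ depending on $e$, and numbers $a_e,c_e\ge0$, such that
$$\sigma_e\langle B_e,z\rangle=a_e(1+\xi_j)-(a_e+c_e)(1+\xi_i)=a_e(\xi_j-\xi_i)-c_e(1+\xi_i).$$
For $s$ in the unit cube put
$$\mathcal K(\xi,s)=\langle g,\xi\rangle+\sum_es_e\big(a_e(\xi_j-\xi_i)-c_e/2\big).$$
The bounds $\frac12\le1+\xi_i\le2$ give
$$\Phi(z)-\Phi(p)\le\max_s\mathcal K(\xi,s),\qquad4\mathcal K(\xi/4,s)\le\langle z,B(t^0+\sigma\circ s)-b\rangle-\Phi(p).$$
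Suppose that $(\bar\xi,\bar s)$ satisfies $\max_s\mathcal K(\bar\xi,s)\le\min_{\xi\in\Delta}\mathcal K(\xi,\bar s)+\eta$. Since $\xi/4\in\Delta$, inequality (4) holds with $p^+=p\circ(\mathbf 1+\bar\xi)$ and $t=t^0+\sigma\circ\bar s$.

It remains to compute such a pair. A column with $c_e\ge3a_e$ never contributes a positive term, so set $\bar s_e=0$ for it. For the others, view $a_es_e$ as a flow from $i$ to $j$ with capacity $a_e$ and unit cost $c_e/(2a_e)\le\frac32$. Let node $i$ have supply $g_i$. If the $i$th side of $\Delta$ is $[-\lambda_i^-,\lambda_i^+]$, join $i$ to a root by an uncapacitated arc of cost $\lambda_i^-$, and join the root to $i$ by one of cost $\lambda_i^+$.

Maximizing $\min_\xi\mathcal K(\xi,s)$ is then a minimum-cost flow problem, and its dual variables are the potentials $\xi$. Round the data to a grid of width $(\eta/mW)^{O(1)}$, rounding the capacities and $\lambda_i^\pm$ down. An exact primal-dual solution of the rounded problem has gap at most $\eta$ in the original one. ∎

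**Lemma 4.** *If $B$ is directed, then $\|(b-Bt)_+\|_1$ can be minimized to additive error $\delta<1$ in time $m^{1+o(1)}\log^{O(1)}(W/\delta)$.*

*Proof.* Let $\varphi(\ell)$ be the minimum of $\Phi$ on $[\ell,1]^n$. We first show that
$$p\in[\ell,1]^n,\quad\Phi(p)\le\varphi(\ell)+\gamma\quad\Longrightarrow\quad\min_{[p/2,\,p]}\Phi\le\varphi(\ell/2)+\tfrac32\gamma.\tag{5}$$
The function $\Phi$ is positively homogeneous. Since $B$ is directed, it is also submodular: $\Phi(z\wedge z')+\Phi(z\vee z')\le\Phi(z)+\Phi(z')$, where $\wedge$ and $\vee$ are the entrywise minimum and maximum.

Let $z$ attain $\varphi(\ell/2)$ and put $z_1=z\wedge p$. As $z\vee p\in[\ell,1]^n$,
$$\Phi(z_1)\le\Phi(z)+\Phi(p)-\Phi(z\vee p)\le\varphi(\ell/2)+\gamma.$$
Next put $z_2=z_1\vee(p/2)$, which lies in $[p/2,p]$. As $(2z_1)\wedge p\in[\ell,1]^n$,
$$\Phi(z_2)\le\Phi(z_1)+\tfrac12\big(\Phi(p)-\Phi((2z_1)\wedge p)\big)\le\Phi(z_1)+\gamma/2.$$
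This proves (5).

Choose $\ell=2^{-L}\in(\delta/4W,\delta/2W]$ and $\eta=\delta\ell^2/176$. Start from $p^0=\mathbf 1$. Given $p^j$, apply Lemma 3 repeatedly on the fixed box $X=[p^j/2,p^j]$. By (4), each step reduces the optimality gap on $X$ to at most $\frac34$ of its value plus $\eta$. After $O(\log(W/\eta))$ steps we obtain $p^{j+1}$ with gap at most $5\eta$.

By (5), the errors $\gamma_j=\Phi(p^j)-\varphi(2^{-j})$ satisfy $\gamma_0=0$ and $\gamma_{j+1}\le\frac32\gamma_j+5\eta$. Hence $\gamma_L\le10\eta/\ell$.

Apply Lemma 3 once more at $p=p^L$, with $X=[p/2,2p]\cap[\ell,1]^n$, and put $r=Bt-b$. Since $\Phi(p^+)\ge\Phi(p)-\gamma_L$, we get $\langle z,r\rangle\ge\Phi(p)-44\eta/\ell$ on $X$. For any $z\in[\ell,1]^n$, the point $p+\frac\ell2(z-p)$ lies in $X$. Also $\langle p,r\rangle\le\Phi(p)$. Therefore
$$\langle z,r\rangle\ge\Phi(p)-88\eta/\ell^2=\Phi(p)-\delta/2\quad\text{on }[\ell,1]^n.$$
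Take $z_i=1$ where $r_i<0$ and $z_i=\ell$ elsewhere. This gives $\|(b-Bt)_+\|_1\le-\Phi(p)+\delta$. Finally, every $t^*$ satisfies $-\Phi(p)\le\langle p,b-Bt^*\rangle\le\|(b-Bt^*)_+\|_1$. ∎

**Lemma 5.** *If the columns of $B$ are two-sparse, then $\|Bt-b\|_1$ can be minimized to additive error $\delta<1$ in time $m^{1+o(1)}\log^{O(1)}(W/\delta)$.*

*Proof.* We first make $B$ directed. Replace row $i$ by rows $i^+,i^-$ with right-hand sides $b_i,-b_i$. Replace a column $\alpha e_i+\beta e_j$ by the two columns
$$\begin{cases}\alpha e_{i^+}+\beta e_{j^+},\quad-\alpha e_{i^-}-\beta e_{j^-}&\text{if }\alpha\beta\le0,\\ \alpha e_{i^+}-\beta e_{j^-},\quad-\alpha e_{i^-}+\beta e_{j^+}&\text{if }\alpha\beta>0.\end{cases}$$
Call the resulting matrix $\hat B$. Giving both copies of a column the same value doubles the residual norm. Conversely, averaging the two copies gives a residual for $B$ of at most half the norm of the residual for $\hat B$. So we may assume that $B$ is directed.

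Let $\mathrm{opt}$ be the minimum. Apply Lemma 4 to $(B,b)$ and to $(-B,-b)$. This gives $t'$ and $t''$ such that $r'=(b-Bt')_+$ and $r''=(Bt''-b)_+$ satisfy
$$\|r'\|_1+\|r''\|_1\le\mathrm{opt}+\delta/2.$$

We now interpolate between $t''$ and $t'$. Let $j(e)$ be the row of the positive entry of $(t'_e-t''_e)B_e$. If there is none, use the row of its only nonzero entry, or any row if the vector is zero. For $\theta\in[0,1]^n$ put
$$t_e(\theta)=t''_e+\theta_{j(e)}(t'_e-t''_e).$$
Then $Bt(\theta)=Bt''+Z\theta$, where $Z$ has $O(m)$ nonzero entries, its off-diagonal entries are nonpositive, and $Z\mathbf 1=Bt'-Bt''$.

Let $\eta=\delta/(4m)$, $\kappa=r'+r''+\eta\mathbf 1$, $d=(b-Bt'')_+$ and $H=Z+\operatorname{diag}(\kappa)$. Then
$$H\mathbf 1\ge b-Bt''+r''+\eta\mathbf 1=d+\eta\mathbf 1.$$
So $H$ is strictly row diagonally dominant, $H^{-1}\ge0$ and $\|H^{-1}\|_\infty\le1/\eta$. The vector $\theta=H^{-1}d$ lies in $[0,1]^n$, and
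$$Bt(\theta)-b=r''-\kappa\circ\theta.$$
This residual has $\ell_1$ norm at most $\|\kappa\|_1\le\mathrm{opt}+3\delta/4$. We compute $\theta$ to accuracy $(\delta/mW)^{O(1)}$ by (F2) and clip it to the cube. ∎

We can now prove Theorem 1.

*Proof of Theorem 1.* By Lemma 1 it suffices to analyze Algorithm 1. Step 4 keeps $q_g$ in $Q_g$ by convexity. Let $A^Tq^*=c$ with $q^*\in\mathbf Q$. By the pairwise property and Lemma 2, each $q_g^*-q_g$ is within $2C\eta$ of $2C\sum_j\lambda_{gj}d_{gj}$ for some $\lambda_{gj}\in[0,1]$.

Hence $\|B\lambda-b\|_1$ is at most a polynomial multiple of $\eta$. The same then holds for the vector $t$ of step 3. If $q^+$ is the next iterate, we obtain
$$\|c-A^Tq^+\|_1\le\Big(1-\frac1{2CJ}\Big)\|c-A^Tq\|_1+\eta\,(mU)^{O(1)}.$$
With a suitable polynomial $1/\eta$, the residual falls below $\delta$ after $\tilde O(1)$ iterations. Each iteration uses Lemma 5 on $\tilde O(m)$ columns. ∎

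**Remark 2.** The factor $m^{o(1)}$ comes only from (F1). Any faster flow algorithm, such as the one announced in [26], can be substituted.

## 3 Interior-Point Algorithm for Weakly Pairwise Templates

The weak condition does not control long moves away from the boundary of $Q$. It does control the Newton systems of a barrier method.

**Theorem 2.** *If every template is weakly pairwise, then $\mathrm{PROX}(\mathcal Q)$ can be solved in $\tilde O(m^{3/2})$ operations.*

Every compact convex set in $\mathbb R^k$ has a $\nu$-self-concordant barrier $F$ on its relative interior, with $1\le\nu=O(k)$ [23]. Let $E_q$ be the unit ball of the norm defined by $\nabla^2F(q)$ in the linear space parallel to $Q$. Then $q+E_q\subseteq Q$. Moreover, if $q+d\in Q$ and $\langle\nabla F(q),d\rangle\ge0$, then $d\in(\nu+2\sqrt\nu)E_q$ [22, Theorem 4.2.5]. Applying this to $d$ or $-d$ gives
$$E_q\subseteq M_q\subseteq3\nu E_q.\tag{6}$$

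**Lemma 6.** *Let $Q$ be weakly pairwise. Let $S$ be the inverse of $\nabla^2F(q)$ on the space parallel to $Q$, extended by zero. There are $O(k^2)$ two-sparse vectors $d$, computable from $S$, such that $\tilde S=\sum dd^T$ satisfies*
$$k^{-2}\tilde S\preceq S\preceq(3\nu C)^2\tilde S.$$

*Proof.* The support function of $E_q$ is $\sqrt{w^TSw}$. The section of $E_q$ by the $(i,j)$ coordinate plane is a possibly degenerate ellipse. Its support function is $\sqrt{w^TS_{ij}w}$, where $0\preceq S_{ij}\preceq S$ and $S_{ij}$ is supported on rows and columns $i,j$.

By (6), $E_q\subseteq CM_q^{(2)}\subseteq3\nu CE_q^{(2)}$. Hence $w^TSw\le(3\nu C)^2\max_{i<j}w^TS_{ij}w$. Take $\tilde S=\sum_{i<j}S_{ij}$ and diagonalize each summand. ∎

*Proof of Theorem 2.* By Lemma 1 it suffices to solve (3). Add triangles $\{(s_i,\tau_i):|s_i|\le\tau_i\le T'\}$ as further blocks, with $T'$ a large polynomial bound. We minimize $\sum_i\tau_i$ subject to $A^Tq+s=c$.

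Start from fixed relative interior points of the templates, the points $(0,T-\frac12)\in P_i$, the slack $s=c-A^Tq$, and $\tau_i=T'/2$. In every block this point is at inverse polynomial distance from the relative boundary. The sum of the barriers has parameter $O(m)$. So the two-phase short-step barrier method reaches accuracy $\delta$ in $\tilde O(\sqrt m)$ Newton steps [24, Section 2.4].

Along both central paths the feasible set lies within polynomial distance of the iterate in the local norm. The iterates therefore stay at inverse polynomial distance from the boundary. It suffices to solve the Newton systems to inverse polynomial error, absorbing the error in the constraints into $s$.

A Newton step requires one linear system in $\sum_gA_g^TS_gA_g$, where the sum includes the added blocks. If $d$ is two-sparse, so is $A_g^Td$. By Lemma 6, this matrix is therefore within constant spectral factors of $BB^T$, where $B$ has $O(m)$ two-sparse columns.

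With $\hat B$ as in Lemma 5,
$$\hat B\hat B^T(w,-w)=(BB^Tw,\,-BB^Tw).$$
The matrix $\hat B\hat B^T$ has nonpositive off-diagonal entries. The triangles make it positive definite with inverse polynomial least eigenvalue, so its inverse is nonnegative and (F2) applies. Preconditioned iteration now solves each Newton system in $\tilde O(m)$ operations. ∎

**Remark 3.** Solving Newton systems through M-matrices is due to Daitch and Spielman [10]. The next section shows that a semialgebraic template outside the scope of Theorem 2 is already universal.

## 4 Reduction from Linear Programming

A template is *semialgebraic* if it is a Boolean combination of polynomial inequalities with integer coefficients.

We use the following form of linear programming, called LP. The input is an integer matrix $G$ with $N$ nonzero entries and no zero row or column, and an integer vector $c$. All entries are bounded by $U\ge2$, and $Gw=c$ has a solution in the unit cube. The task is to find $w$ in the cube with $\|Gw-c\|_\infty\le\varepsilon$. Linear programs with bounded variables reduce to this form by slack variables and bisection on the objective.

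**Theorem 3.** *Let $Q$ be semialgebraic and not weakly pairwise. Then LP reduces, in $N\log^{O(1)}(NU/\varepsilon)$ bit operations, to one instance of $\mathrm{PROX}(\{Q\})$ with $O(N\log U)$ terms. The data and the accuracy of this instance have $O(\log(NU/\varepsilon))$ bits. Each $A_g$ selects $k$ distinct coordinates and multiplies them by one weight common to all terms.*

The key point is that $\omega_Q$, after a tilt and a change of scale, enforces a linear equation in three variables with arbitrary precision. For $q,b,\tau\in\mathbb R^k$, write
$$D_q(w)=\omega_Q(w)-\langle q,w\rangle,\qquad\Gamma(u)=D_q(b+\tau\circ u).$$

**Lemma 7.** *Let $Q$ be a compact convex set that is not weakly pairwise. After a permutation of the coordinates, for every $\eta\in(0,\frac12)$ there are $q\in Q$ and $b,\tau\in\mathbb R^k$ with the following properties.*

1. *$\Gamma(u)\ge|u_1+u_2+u_3|-\eta$ for all $u\in[-1,1]^k$.*
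2. *Every $(u_1,u_2,u_3)\in[-1,1]^3$ with zero sum extends to some $u\in[-1,1]^k$ with $\Gamma(u)\le\eta$.*

*Proof.* Put $\theta=\eta/8$ and choose $q\in Q$ with $M_q\not\subseteq\theta^{-k}M_q^{(2)}$. The function $D=D_q$ is nonnegative and sublinear. Let $\psi$ be the support function of $M_q$. For $S\subseteq\{1,\dots,k\}$, let $\psi_S$ be the support function of $M_q\cap\mathbb R^S$. These are seminorms, and
$$\psi(w)=\inf_{a-a'=w}\{D(a)+D(a')\},\qquad\psi_S(w)=\inf\{\psi(w'):w'_S=w_S\}.\tag{7}$$
Indeed, in each identity both sides are finite sublinear functions with the same subdifferential at $0$.

By separation, there is $w$ with $\psi(w)=1$ and $\psi_S(w)<\theta^k$ whenever $|S|\le2$. Choose $S$ of least cardinality such that $\psi_S(w)\ge\theta^{k-|S|}$. The full index set qualifies, and $|S|\ge3$. By minimality, $\psi_{S\setminus\{i\}}(w)<\theta\psi_S(w)$ for each $i\in S$.

Rescale $w$ so that $\psi_S(w)=1$, and suppose that $1,2,3\in S$. By (7), there are numbers $\tau_1,\tau_2,\tau_3$ with $\psi_S(w-\tau_ie_i)<\theta$. The triangle inequality gives
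$$\psi_S\Big(\sum_{i\le3}u_i\tau_ie_i\Big)\ge|u_1+u_2+u_3|-3\theta\quad\text{on }[-1,1]^3,\tag{8}$$
and also $\psi_S(\tau_je_j-\tau_1e_1)<2\theta$ for $j=2,3$.

By (7) again, for $j=2,3$ there are vectors $a_j,a'_j$ with $D(a_j)+D(a'_j)<2\theta$, such that $w^j=a_j-a_j'$ agrees with $\tau_je_j-\tau_1e_1$ on $S$. Set
$$b=a_2+a_2'+a_3+a_3',$$
so that $D(b)<4\theta$. Put $\tau_i=0$ for the remaining $i\in S$, and $\tau_i=1+|w^2_i|+|w^3_i|$ for $i\notin S$.

For property 1, equations (7) and (8) give
$$\Gamma(u)\ge\psi(\tau\circ u)-D(b)\ge\psi_S(\tau\circ u)-4\theta\ge|u_1+u_2+u_3|-7\theta.$$
For property 2, suppose that $u_1=-u_2-u_3$. The other coordinates of $u$ can be chosen in $[-1,1]$ so that $\tau\circ u=u_2w^2+u_3w^3$. Then
$$\Gamma(u)=D\Big(\sum_{j=2,3}\big[(1+u_j)a_j+(1-u_j)a_j'\big]\Big)\le8\theta.$$

There are finitely many triples of coordinates, so one of them occurs for arbitrarily small $\eta$. That triple serves for every $\eta$. ∎

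Passing to a minimal set $S$ is a quantitative form of a standard step in the study of relations determined by their binary projections [4].

**Lemma 8.** *If $Q$ is also semialgebraic, then rational $q,b,\tau$ with properties 1 and 2 and with $O(\log(1/\eta))$ bits can be computed in time $\log^{O(1)}(1/\eta)$. Here $q$ need not lie in $Q$.*

*Proof.* We may take $\eta$ to be a small power of two. By quantifier elimination, the tuples $(\eta,q,b,\tau)$ satisfying Lemma 7 form a fixed semialgebraic set. The infimum of $\|(b,\tau)\|$ over its fibre at $\eta$ is a finite semialgebraic function of $\eta$. Such a function is less than $\eta^{-\kappa}$ near $0$, for some constant $\kappa$ [27, Section 2.6].

Consider the fibre at $\eta/2$, restricted by this bound. It is defined by a fixed number of polynomials of fixed degree in a fixed number of variables. A point of it can therefore be approximated in time polynomial in the bit length [28]. Rounding to $O(\log(1/\eta))$ bits changes $\Gamma$ by at most $\eta/2$ on the cube. ∎

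*Proof of Theorem 3.* We first write LP using additions only, as in [11, 14]. Form the multiples $2w_j,4w_j,\dots$ by doubling. Accumulate each row of $Gw$ according to the binary expansions of its entries, and fix the first and last partial sums to $0$ and $c_i$ by their bounds. Divide all variables by $2NU$.

This gives $O(N\log U)$ equations $u_c=u_a+u_b$, with every variable confined to a subinterval of $[-1,1]$. The system is feasible. A point of these intervals that violates each equation by at most $\zeta$ gives $\|Gw-c\|_\infty\le(NU)^{O(1)}\zeta$.

The three coordinates in Lemma 7 have different offsets and scales, so each variable must always occupy the same position. For each equation we therefore introduce new variables $\alpha,\beta\in[-1,1]$ and three copies of $\Gamma$. Their first three arguments are
$$(u_a,\alpha,0),\qquad(u_b,0,\beta),\qquad(u_c,\alpha,\beta).$$
Each $0$ is a new variable fixed by its bounds. All remaining arguments are new variables in $[-1,1]$. If $s_1,s_2,s_3$ are the sums of the three triples, then $u_c-u_a-u_b=s_3-s_1-s_2$.

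Represent a variable $u$ in position $i$ by the coordinate $x=b_i+\tau_iu$, and let the box be the image of the intervals. Properties 1 and 2 force $\tau_1,\tau_2,\tau_3\ne0$, so the relevant $u$ can be recovered from $x$.

Let $m$ be the number of copies, and let $\Pi_g$ select the coordinates of copy $g$. Put $A_g=\lambda\Pi_g$ and $y=\lambda\sum_g\Pi_g^Tq$. Up to a constant, the objective in (1) is
$$\lambda\sum_gD_q(\Pi_gx)+\tfrac12\|x\|^2.$$

By property 2, some point $\bar x$ of the box has $\sum_gD_q(\Pi_g\bar x)\le m\eta$. Choose $\lambda=\eta^{-O(1)}$ so that $\|x\|^2\le2\lambda m\eta$ throughout the box. Comparing $x^*$ with $\bar x$ gives $\sum_gD_q(\Pi_gx^*)\le2m\eta$.

The function $D_q$ is $O(1)$-Lipschitz. So the sum is at most $3m\eta$ at any point of the box whose distance from $x^*$ is a small constant times $\eta$. By property 1, the triple sums at such a point satisfy $\sum_g|s_g|\le4m\eta$. Taking $\eta=(\varepsilon/NU)^{O(1)}$ completes the reduction. ∎

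**Remark 4.** Theorem 3 uses the box and an arbitrary pattern of overlaps. It says nothing about one fixed pattern, such as a path, on which a hard template may be easy.

## 5 Applications to Structured Regularizers

### 5.1 Polyhedral regularizers

**Proposition 1.** *Every pairwise set is weakly pairwise. For a polytope, both properties are equivalent to all edge directions being two-sparse.*

*Proof.* Let $Q$ be pairwise and let $d\in M_q$. Apply the definition at $q-d$. By Carathéodory's theorem, $2d=\sum_{j\le k+1}f_j$ with $f_j=C\lambda_jd_j$, where the $\lambda_j$ are convex weights and the $d_j\in Q-(q-d)$ are two-sparse.

Averaging $q-d+d_j$ with $q+d$ shows that $d_j\in2(Q-q)$. Hence both $f_j$ and $-f_j=-2d+\sum_{l\ne j}f_l$ lie in $(2+2C)(Q-q)$. It follows that $d\in(k+1)(1+C)M_q^{(2)}$.

If $q$ is the midpoint of an edge of a polytope, then $M_q$ is that edge translated to the origin. So the weak property forces two-sparse edges.

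Conversely, suppose that all edges are two-sparse. The edges at a vertex generate its tangent cone. So there is $C_0$ such that, for every vertex $v$,
$$Q-v\subseteq C_0\operatorname{conv}\big(\{0\}\cup\{v'-v:v'\text{ adjacent to }v\}\big).$$
Write $q=\sum_v\lambda_vv$ with at most $k+1$ vertices. Each $\lambda_v(v'-v)$ is a two-sparse point of $Q-q$. Therefore every $p\in Q$ satisfies
$$p-q=\sum_v\lambda_v(p-v)\in(k+1)C_0(Q-q)^{(2)}.\qquad∎$$

**Corollary 1.** *Let $\mathcal Q$ be a finite family of rational polytopes. If all their edge directions are two-sparse, then $\mathrm{PROX}(\mathcal Q)$ can be solved in almost linear time. Otherwise LP reduces to it in nearly linear time.*

Polytopes with two-sparse edges are the *polybasic* polytopes, whose structure was studied by Fujishige et al. [12]. They include base polytopes of submodular functions, cross-polytopes and signed permutahedra. The corresponding penalties are Lovász extensions, $\ell_\infty$ norms and sorted $\ell_1$ norms. By contrast, the second difference $|w_1-2w_2+w_3|$ comes from a segment with three nonzero coordinates, so it is hard.

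### 5.2 Non-polyhedral regularizers

**Proposition 2.** *A compact set $Q$ is pairwise in each of the following cases.*

1. *$Q=\{v:\sum_i\vartheta_i(v_i)\le\beta\}$, where the $\vartheta_i$ are convex.*
2. *$Q=\{v:\vartheta(v)\le0\}$, where $\vartheta$ is $\mu$-strongly convex with a $\Lambda$-Lipschitz gradient.*

*Proof.* Let $p,q\in Q$. In case 1, put $c_i=\vartheta_i(p_i)-\vartheta_i(q_i)$ and $c_0=\sum_i\vartheta_i(q_i)-\beta\le0$. Then $\sum_{i\ge0}c_i\le0$. If $t\in[0,1]^{k+1}$ and $\sum_{i\ge0}t_ic_i\le0$, convexity shows that the point with coordinates $q_i+t_i(p_i-q_i)$ lies in $Q$.

Let $s=\sum_{c_j<0}|c_j|$. For each pair with $c_i>0>c_j$, take the vector with $t_i=|c_j|/s$, $t_j=c_i/s$ and zeros elsewhere. The sum of these vectors equals $1$ where $c_i>0$ and is at most $1$ elsewhere. Vectors with a single nonzero entry complete the sum to $\mathbf 1$. Thus $C=(k+1)^2$ suffices.

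In case 2, consider the separable set
$$\{q+d:\langle\nabla\vartheta(q),d\rangle+\tfrac\Lambda2\|d\|^2\le-\vartheta(q)\}.$$
It lies in $Q$ and contains both $q$ and $q+\frac\mu\Lambda(p-q)$. Case 1 gives $C=(k+1)^2\Lambda/\mu$. ∎

Theorem 1 therefore covers overlapping $\ell_p$ norms and the norms $\|Lw\|$ with a fixed invertible $L$, in any combination with the easy polyhedral penalties.

Euclidean groups of unbounded size are covered too. For the planar template $P=\{(a,b):-\frac12\le b\le-a^2/2\}$,
$$\|w\|=\min_{t\ge0}\Big\{\frac t2+\sum_i\omega_P(w_i,t)\Big\}.$$
The choice $a=w/\|w\|$ bounds the right side from below, and $t=\|w\|$ gives equality. Writing $t=Kt'$ with a large polynomial $K$ makes the quadratic term of $t'$ in (1) negligible.

Several closely related penalties are hard.

* **Isotropic total variation**, $\|(w_1-w_2,w_1-w_3)\|$. The template is $\{(a+b,-a,-b):a^2+b^2\le1\}$. Its two-sparse directions lie on the lines $a=0$, $b=0$ and $a+b=0$. At $(a,b)=(1-\rho)(\frac35,\frac45)$, the region $M_q$ has length of order $\sqrt\rho$ along the tangent, but it meets these lines in segments of length $O(\rho)$. The weak property fails as $\rho\to0$.
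* **The vector fused lasso**, $\|(w_1-w_3,w_2-w_4)\|$. The same argument applies with the lines $a=0$ and $b=0$.
* **The nuclear norm of a $2\times2$ block.** The template is the spectral-norm ball. Let $u_\pm=(1,\pm1)^T/\sqrt2$. At $q=u_+u_+^T$, the region $M_q$ is a segment in the direction $u_-u_-^T$, which has four nonzero entries.

### 5.3 Stochastic composite optimization

For their unsmoothed method, Lin, Chen and Peña [19, Theorem 1] bound the expected error by
$$\frac{2D^2+\sigma^2}{\sqrt{N+2}}+L\,\frac{4D^2+2\sigma^2}{(N+2)^2}.$$
Here $D$ is the initial distance to a minimizer, $\sigma^2$ bounds the gradient variance, and $L$ is the Lipschitz constant of $\nabla f$.

Their proof uses the projection mapping only through the three-point inequality. An error $\varepsilon$ in the mapping perturbs that inequality by $\varepsilon$ times a polynomial in $D$ and the current data. So for pairwise templates the bound holds up to any prescribed additive error, with almost linear work on the regularizer in each iteration. The smoothing term of order $\|A\|/N$ disappears, and $\|A\|$ enters the cost only through its logarithm.

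## 6 Conclusion

We have classified the projection mappings of sums of semialgebraic support functions of bounded arity. Weakly pairwise templates give a subquadratic algorithm, and every other template encodes linear programming. For polytopes, and for all pairwise templates, the easy side takes almost linear time.

We have not determined whether the exponent $3/2$ can be lowered for templates that satisfy only the weak condition. The results concern worst-case complexity, and we report no numerical experiments.
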